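# Sorted Effects by Integration by Parts: A Short Proof of the Functional Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Fernández-Val and Luo proved a functional central limit theorem for the distribution and the quantiles of an estimated partial effect. Its core is the Hadamard differentiability of a multivariate sorting operator, which existing proofs obtain by following a moving level set in local coordinates. We give a short proof that stays in the original coordinates. Integration by parts replaces the indicator function by a Lipschitz function, which can be differentiated under the integral sign. A monotone bracketing then removes all auxiliary smoothness. The resulting limit yields the density of the effect, its continuity, and both functional derivatives, uniformly in their indices. The theorem is recovered in full, with no added assumption.

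*Keywords:* Sorting, Partial Effect, Hadamard Derivative, Integration by Parts, Delta Method.

## 1. Introduction

Consider a logit model with choice probability $\Lambda(X^{\mathsf T}\beta)$. The partial effect (PE) of the $j$th covariate is $\Delta(X)=\Lambda'(X^{\mathsf T}\beta)\beta_j$, so it differs from one unit to another. Chernozhukov, Fernández-Val and Luo (2018), henceforth CFL, describe such heterogeneity by the sorted partial effect (SPE), the quantile function $\Delta^*_\mu$ of $\Delta(X)$ when $X\sim\mu$. Their main result, Theorem 4.1, is a functional central limit theorem (FCLT) for the SPE when both $\Delta$ and $\mu$ are estimated.

The hard part is to differentiate
$$t\mapsto\int 1\{\Delta(x)+tG(x)\le\delta\}\,\mu'(x)\,dx$$
at $t=0$, in a way that is stable under perturbation of $\delta$ and $G$. The integrand jumps, $\Delta$ is only $\mathcal C^1$, and the direction $G$ and the density $\mu'$ are only continuous.

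In this paper we base the calculation on the identity
$$\int 1\{\psi>0\}\,v\cdot\nabla\psi\,dx=-\int\max(\psi,0)\,\operatorname{div}v\,dx .$$
Its right side is Lipschitz in $\psi$. Dominated convergence therefore gives the derivative whenever $G$ is smooth and the density has the form $v\cdot\nabla\Delta$ with $v$ smooth. Near a regular level set, every continuous direction and density can be squeezed between objects of this kind. Since the problem is monotone, this settles the general case.

**Related technical literature:** Chernozhukov, Fernández-Val and Galichon (2010) differentiated the univariate sorting operator. In several dimensions, CFL cover a tube around the level set by adapted rectangles, take a partition of unity, and change variables in each rectangle by the implicit function theorem. They use this construction three times: for the density, for the continuity of surface integrals, and for the functional derivative. The closest later work is Feng, Hong and Nekipelov (2026, Section 3). They reprove the differentiability result and extend it to vector-valued and Lipschitz maps, using the area and coarea formulas together with implicit functions and changes of variables. Chen and Gao (2026) treat related pathwise derivatives by the calculus of moving submanifolds. Van der Vaart and Wellner (2007, Lemma 3.2), following Ghoudi and Rémillard (1998), obtain related limits without geometry. They assume a continuous density for $\Delta(X)$ and continuously varying conditional laws, both of which would have to be proved in the present setting.

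Our argument uses no covering, partition of unity, change of variables or coarea formula. Its geometric input is the classical divergence theorem, applied once, to one fixed level set.

Several ingredients are borrowed. Removing a discontinuity by integration by parts is familiar from Malliavin calculus (Nualart, 2006, Section 2.1) and from simulation (Peng et al., 2018). Uryasev (1994) expresses derivatives of probability functions through volume and surface integrals. Used directly, this device would differentiate a field such as $\mu'\nabla\Delta/\|\nabla\Delta\|^2$, which here is merely continuous. Our contribution is to combine it with a bracketing that never differentiates this field. From CFL we take the use of monotonicity in $G$, the treatment of perturbations of $\mu$, and the use of convergent sequences of levels to obtain uniformity. The passage from distributions to quantiles is the classical inversion argument.

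**Organization of the paper:** Section 2 defines the objects, and Section 3 states the assumptions and the theorem. Appendix A states three analytical lemmas, Appendix B deduces the theorem from them, and Appendix C proves them.

## 2. Sorted Effects

### 2.1. Effects of Interest

Let $B\subseteq\mathbb R^{d_x}$ be open, with $d_x\ge1$.

**Definition 2.1 (Sorting).** For a continuous $\psi:B\to\mathbb R$ and a probability measure $\nu$ on $B$, put $g_{\psi,\delta}:=1\{\psi\le\delta\}$ and
$$F_{\psi,\nu}(\delta):=\int g_{\psi,\delta}\,d\nu,\qquad \psi^*_\nu(u):=\inf\{\delta\in\mathbb R:F_{\psi,\nu}(\delta)\ge u\}.$$

Given a PE $\Delta$ and a covariate distribution $\mu$, the SPE-function is $u\mapsto\Delta^*_\mu(u)$.

### 2.2. Empirical SPE

Given estimators $\widehat\Delta$ and $\widehat\mu$, the plug-in estimators of $F_{\Delta,\mu}$ and $\Delta^*_\mu$ are $F_{\widehat\Delta,\widehat\mu}$ and $\widehat\Delta^*_{\widehat\mu}$.

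## 3. Detailed Large Sample Theory

We keep the labels of the assumptions in CFL. Their condition S.2, that regular level sets have finitely many branches, will not be needed. It is also absent from Feng, Hong and Nekipelov (2026).

**S.1.** The set $\mathcal X$ is open, and its closure $\overline{\mathcal X}$ is a compact subset of $B$. The function $\Delta$ is $\mathcal C^1$ on $B$. The measure $\mu$ has a Lebesgue density $\mu'$ that is continuous on $B$ and vanishes off $\mathcal X$.

Call $\delta$ a *regular value* if $\nabla\Delta(x)\neq0$ at every $x\in\overline{\mathcal X}$ with $\Delta(x)=\delta$. Fix a compact set $\mathcal D$ of regular values. For $\delta\in\mathcal D$, let $\mathcal M_\Delta(\delta):=\{x\in\mathcal X:\Delta(x)=\delta\}$. For $G$ in the space $C_b(B)$ of bounded continuous functions, define
$$I_\delta(G):=\int_{\mathcal M_\Delta(\delta)}\frac{G(x)\mu'(x)}{\|\nabla\Delta(x)\|}\,d\mathrm{Vol},\qquad f_{\Delta,\mu}(\delta):=I_\delta(1).$$
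Here $\mathrm{Vol}$ is surface measure, or counting measure if $d_x=1$. Fix $\varepsilon>0$ and let
$$\mathcal U:=\{u\in[0,1]:\Delta^*_\mu(u)\in\mathcal D,\ f_{\Delta,\mu}(\Delta^*_\mu(u))>\varepsilon\}.$$

Let $\mathcal F$ be a class of continuous functions on $B$ that contains $\Delta$, and let $\mathcal G:=\{g_{\psi,\delta}:\psi\in\mathcal F,\ \delta\in\mathcal V\}$. In CFL, $\mathcal V$ is any compact subset of $\mathbb R$. We use just one such set, with $\mathcal D$ in its interior. As in CFL, $\mathcal G$ is assumed to be totally bounded in $L^2(\mu)$.

A measure $\nu$ is viewed as the element $g\mapsto\int g\,d\nu$ of $\ell^\infty(\mathcal G)$. Let $\mathbb H\subseteq\ell^\infty(\mathcal G)$ consist of the maps that are uniformly continuous for the $L^2(\mu)$ distance. The arrow $\rightsquigarrow$ denotes weak convergence.

**S.3.** With probability tending to one, $\widehat\Delta\in\mathcal F$. For some $a_n\to\infty$, we have $a_n(\widehat\Delta-\Delta)\rightsquigarrow G_\infty$ in $\ell^\infty(B)$, where $G_\infty$ is tight and has uniformly continuous paths almost surely.

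**S.4.** The estimator $\widehat\mu$ is a probability measure on $B$. For some $b_n\to\infty$, we have $b_n(\widehat\mu-\mu)\rightsquigarrow H_\infty$ in $\ell^\infty(\mathcal G)$, where $H_\infty\in\mathbb H$ almost surely.

CFL state the last convergence within $\mathbb H$, which implies our version. Let $r_n:=\min(a_n,b_n)$, and suppose that $r_n/a_n\to s_\Delta$ and $r_n/b_n\to s_\mu$.

**Theorem 3.1 (FCLT for $F_{\widehat\Delta,\widehat\mu}$ and $\widehat\Delta^*_{\widehat\mu}$; CFL, Theorem 4.1).** *Assume S.1, S.3 and S.4, with joint convergence in the last two. Put $T_\infty(\delta):=-I_\delta(G_\infty)$.*

*(a) In $\ell^\infty(\mathcal D)$,*
$$r_n\big(F_{\widehat\Delta,\widehat\mu}(\delta)-F_{\Delta,\mu}(\delta)\big)\rightsquigarrow s_\Delta T_\infty(\delta)+s_\mu H_\infty(g_{\Delta,\delta}).$$

*(b) In $\ell^\infty(\mathcal U)$,*
$$r_n\big(\widehat\Delta^*_{\widehat\mu}(u)-\Delta^*_\mu(u)\big)\rightsquigarrow-\frac{s_\Delta T_\infty(\Delta^*_\mu(u))+s_\mu H_\infty(g_{\Delta,\Delta^*_\mu(u)})}{f_{\Delta,\mu}(\Delta^*_\mu(u))}.$$

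**Remark 3.1 (Densities that jump at the boundary).** To accommodate uniform covariates, CFL mention a relaxation of S.1. Our proof covers it as well. One may take $\mu'=\rho1_{\mathcal X}$ with $\rho\ge0$ continuous on $B$, provided that $\int_{\partial\mathcal X\cap\{\Delta=\delta\}}\rho\,d\mathrm{Vol}=0$ for each $\delta\in\mathcal D$. See Appendix C.4.

**Remark 3.2 (Scope).** Lemma A.3 below is also the differentiability statement on which CFL base the bootstrap for the SPE. Their classification analysis concerns a different operator, which we do not treat.

## Appendix A. Key Mathematical Results: Hadamard Differentiability of the Sorting Operator

### A.1. Notation and Background

We write $F:=F_{\Delta,\mu}$, $f:=f_{\Delta,\mu}$ and $a_+:=\max(a,0)$. Spaces of bounded functions carry the supremum norm. Let $\Omega:=\{x\in B:\nabla\Delta(x)\ne0\}$, an open set. A *test field* is a $\mathcal C^1$ vector field with compact support in $\Omega$.

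For fixed $\delta$, the set $\{x\in\Omega:\Delta(x)=\delta\}$ is a $\mathcal C^1$ hypersurface, closed in $\Omega$. It is therefore Lebesgue-null, and the measure $d\sigma:=d\mathrm{Vol}/\|\nabla\Delta\|$ on it is finite on compact subsets of $\Omega$. The outer unit normal of $\{\Delta>\delta\}$ is $-\nabla\Delta/\|\nabla\Delta\|$. So the divergence theorem (e.g., Hörmander, 1990, Section 3.1) says that every test field $V$ satisfies
$$-\int_{\{\Delta>\delta\}}\operatorname{div}V\,dx=\int V\cdot\nabla\Delta\,d\sigma.\tag{A.1}$$

### A.2. Basic Analytical Properties

**Lemma A.1 (Basic limit).** *Assume S.1. Let $\delta\in\mathcal D$, let $\delta_n\to\delta$ and $0\ne t_n\to0$ in $\mathbb R$, and let $G_n\to G$ in $C_b(B)$. Then*
$$\frac{F_{\Delta+t_nG_n,\mu}(\delta_n)-F(\delta_n)}{t_n}\to-I_\delta(G).\tag{A.2}$$

**Lemma A.2 (Density and continuity).** *Assume S.1. Then $F$ is differentiable at each $\delta\in\mathcal D$, with derivative $f(\delta)$. For each $G\in C_b(B)$, the map $\delta\mapsto I_\delta(G)$ is continuous on $\mathcal D$. In particular, so is $f$.*

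### A.3. Functional Derivatives

A map $\phi:\mathbb D_\phi\subseteq\mathbb D\to\mathbb E$ between normed spaces is *Hadamard differentiable* at $\theta$, tangentially to a subspace $\mathbb D_0$, if there is a continuous linear map $\phi':\mathbb D_0\to\mathbb E$ such that
$$[\phi(\theta+t_nh_n)-\phi(\theta)]/t_n\to\phi'(h)$$
whenever $0\neq t_n\to0$, $h_n\to h\in\mathbb D_0$ and $\theta+t_nh_n\in\mathbb D_\phi$.

**Lemma A.3 (Hadamard differentiability).** *Assume S.1. Let $0\ne t_n\to0$ and $(G_n,H_n)\to(G,H)\in C_b(B)\times\mathbb H$ in supremum norm. Suppose that $\Delta_n:=\Delta+t_nG_n\in\mathcal F$, and that $\mu_n$ is a probability measure equal to $\mu+t_nH_n$ on $\mathcal G$. Put*
$$\dot F(\delta):=-I_\delta(G)+H(g_{\Delta,\delta}).$$

*(a) Uniformly in $\delta\in\mathcal D$,*
$$\frac{F_{\Delta_n,\mu_n}(\delta)-F(\delta)}{t_n}\to\dot F(\delta).$$

*(b) Uniformly in $u\in\mathcal U$,*
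$$\frac{(\Delta_n)^*_{\mu_n}(u)-\Delta^*_\mu(u)}{t_n}\to-\frac{\dot F(\Delta^*_\mu(u))}{f(\Delta^*_\mu(u))}.$$

*Both limits are continuous in their index. They define continuous linear maps of $(G,H)$ into $\ell^\infty(\mathcal D)$ and $\ell^\infty(\mathcal U)$, respectively.*

## Appendix B. Proofs of Section 3

We use the delta method in the following form (van der Vaart and Wellner, 1996, Theorem 3.9.4).

**Lemma B.1 (Delta method).** *Let $\phi$ be Hadamard differentiable at $\theta$ tangentially to $\mathbb D_0$. Suppose that $\widehat\theta_n$ takes values in $\mathbb D_\phi$ and that $r_n(\widehat\theta_n-\theta)\rightsquigarrow J$, where $r_n\to\infty$ and $J$ is separable with values in $\mathbb D_0$. Then $r_n(\phi(\widehat\theta_n)-\phi(\theta))\rightsquigarrow\phi'(J)$.*

**Proof of Theorem 3.1.** Redefine $\widehat\Delta:=\Delta$ on the event $\widehat\Delta\notin\mathcal F$, which changes no weak limit. Let $\widehat\theta_n:=(\widehat\Delta-\Delta,\widehat\mu-\mu)$. Then
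$$r_n\widehat\theta_n\rightsquigarrow J:=(s_\Delta G_\infty,s_\mu H_\infty)\quad\text{in }\ell^\infty(B)\times\ell^\infty(\mathcal G).$$
The limit lies in $\mathbb D_0:=C_b(B)\times\mathbb H$. It is separable, because $G_\infty$ is tight and total boundedness of $\mathcal G$ makes $\mathbb H$ separable. Apply Lemma B.1 at $\theta=0$ to the maps sending $(\psi-\Delta,\nu-\mu)$ to $F_{\psi,\nu}$ and to $\psi^*_\nu$, where $\psi\in\mathcal F$ and $\nu$ is a probability measure. Lemma A.3 supplies the derivatives, whose values at $J$ are the stated limits.

Formally, the second map must take bounded values and depend on $\nu$ only through its restriction to $\mathcal G$. To ensure this, take the infimum in Definition 2.1 over $\delta\in\mathcal V$, with $\inf\emptyset:=\max\mathcal V$. This restricted quantile equals the original one whenever either lies in the interior of $\mathcal V$. As $\mathcal D$ is a compact subset of that interior, Lemma A.3(b) holds for the restricted quantile, and hence so does the FCLT. The FCLT in turn shows that the two empirical quantiles agree on all of $\mathcal U$ with probability tending to one. ∎

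## Appendix C. Proofs of Appendix A

### C.1. Proof of Lemma A.1

For a direction $h$ and a weight $w$, set
$$L_n(h,w):=\int\frac{1\{\Delta+t_nh>\delta_n\}-1\{\Delta>\delta_n\}}{t_n}\,w\,dx.\tag{C.1}$$
We must show that $L_n(G_n,\mu')\to\int G\mu'\,d\sigma=I_\delta(G)$.

**Step 1 (Integration by parts).** We claim that
$$L_n(h,w)\to\int hw\,d\sigma\quad\text{if $h$ is $\mathcal C^1$ and $w=v\cdot\nabla\Delta$ for a test field $v$.}\tag{C.2}$$

For every $\mathcal C^1$ function $\psi$ on $B$,
$$\int1\{\psi>0\}\,v\cdot\nabla\psi\,dx=-\int\psi_+\operatorname{div}v\,dx.$$
To see this, integrate by parts with the $\mathcal C^1$ function $(\psi_+)^q$, $q>1$, and let $q\downarrow1$ by dominated convergence.

Apply the identity to $\psi=\Delta+t_nh-\delta_n$ and to $\psi=\Delta-\delta_n$. Subtracting and dividing by $t_n$ gives
$$L_n(h,w)=-\int\frac{(\Delta+t_nh-\delta_n)_+-(\Delta-\delta_n)_+}{t_n}\operatorname{div}v\,dx-\int1\{\Delta+t_nh>\delta_n\}\,v\cdot\nabla h\,dx.$$
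The fraction is at most $|h|$ in absolute value. At any point where $\Delta\neq\delta$, for all large $n$, the fraction equals $h1\{\Delta>\delta\}$ and the last indicator equals $1\{\Delta>\delta\}$. Almost every point of $\Omega$ is of this kind. By dominated convergence, and then (A.1) with $V=hv$,
$$L_n(h,w)\to-\int_{\{\Delta>\delta\}}\operatorname{div}(hv)\,dx=\int hw\,d\sigma .$$

**Step 2 (Bracketing).** We may assume that $G\ge1$. Indeed, let $C:=1+\sup|G|$. The quotient in (A.2) is the difference of the corresponding quotients for the directions $G_n+C$ and $C$, both taken at the levels $\delta_n+Ct_n\to\delta$.

The compact set $\overline{\mathcal X}\cap\{\Delta=\delta\}$ lies in $\Omega$. Choose a smooth $\chi\ge0$, with compact support $S\subset\Omega$, that equals one on an open neighborhood of this set. On the rest of $\overline{\mathcal X}$, the function $|\Delta-\delta|$ is bounded away from zero, so there the two indicators in $L_n(G_n,\mu')$ agree for large $n$. Hence $L_n(G_n,\mu')=L_n(G_n,\chi\mu')$ for large $n$.

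Fix $\eta\in(0,1/2)$. Apply the Weierstrass approximation theorem on $S$ to the functions $G\pm\eta$ and to the continuous fields $(\mu'\pm\eta)\nabla\Delta/\|\nabla\Delta\|^2$. It gives polynomials $h^\pm$ and polynomial fields $p^\pm$ with
$$|h^\pm-(G\pm\eta)|\le\eta/2,\qquad|p^\pm\cdot\nabla\Delta-(\mu'\pm\eta)|\le\eta/2\qquad\text{on }S.$$
Put $w^\pm:=(\chi p^\pm)\cdot\nabla\Delta$. For large $n$,
$$0\le h^-\le G_n\le h^+\quad\text{and}\quad w^-\le\chi\mu'\le w^+\qquad\text{on }S.$$
Whatever the sign of $t_n$, the fraction in (C.1) is nondecreasing in $h$, and it is nonnegative when $h\ge0$. Since $\chi\mu'\ge0$, it follows that
$$L_n(h^-,w^-)\le L_n(h^-,\chi\mu')\le L_n(G_n,\chi\mu')\le L_n(h^+,\chi\mu')\le L_n(h^+,w^+).$$
By (C.2), the two outer terms converge to $\int h^\pm w^\pm\,d\sigma$. As $\eta\to0$, both products $h^\pm w^\pm$ tend to $G\chi\mu'$ uniformly on $S$, and $\sigma(S)<\infty$. Therefore
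$$L_n(G_n,\chi\mu')\to\int G\chi\mu'\,d\sigma=I_\delta(G).\qquad∎$$

### C.2. Proof of Lemma A.2

Taking $G_n=G=-1$ and $\delta_n=\delta$ in (A.2) gives $F'(\delta)=f(\delta)$.

Now let $\delta_n\to\delta$ in $\mathcal D$. By Lemma A.1 at the fixed level $\delta_n$, we can choose $t_n\in(0,1/n)$ so that $[F_{\Delta+t_nG,\mu}(\delta_n)-F(\delta_n)]/t_n$ is within $1/n$ of $-I_{\delta_n}(G)$. By Lemma A.1 again, these quotients converge to $-I_\delta(G)$. Thus $I_{\delta_n}(G)\to I_\delta(G)$. ∎

### C.3. Proof of Lemma A.3

We may assume that $t_n>0$, by treating the terms with $t_n<0$ separately and reversing the signs of $t_n$, $G_n$ and $H_n$ there. Write $F_n:=F_{\Delta_n,\mu_n}$.

Let $\delta_n\to\delta$ in $\mathcal D$ and $k\in\mathbb R$. For large $n$, the function $g_n:=1\{\Delta_n\le\delta_n+kt_n\}$ belongs to $\mathcal G$. It converges to $g_{\Delta,\delta}$ off the $\mu$-null set $\{\Delta=\delta\}$, and hence in $L^2(\mu)$. Therefore
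$$|H_n(g_n)-H(g_{\Delta,\delta})|\le\|H_n-H\|+|H(g_n)-H(g_{\Delta,\delta})|\to0.$$
Together with Lemma A.1 for the directions $G_n-k$, this gives
$$\frac{F_n(\delta_n+kt_n)-F(\delta_n)}{t_n}=\frac{F_{\Delta+t_n(G_n-k),\mu}(\delta_n)-F(\delta_n)}{t_n}+H_n(g_n)\to\dot F(\delta)+kf(\delta).\tag{C.3}$$
The same holds along any subsequence. Likewise $H(g_{\Delta,\delta_n})\to H(g_{\Delta,\delta})$, so $\dot F$ is continuous on $\mathcal D$ by Lemma A.2.

(a) Since $\mathcal D$ is compact, it suffices to show that the error tends to zero along every subsequence of levels $\delta_n\to\delta$ in $\mathcal D$. This follows from (C.3) with $k=0$ and the continuity of $\dot F$.

(b) For the same reason, it suffices to consider $u_n\in\mathcal U$ such that $\delta_n:=\Delta^*_\mu(u_n)$ converges to some $\delta\in\mathcal D$. By Lemma A.2, $f(\delta)\ge\varepsilon$. Also $F$ is continuous at $\delta_n$, so $F(\delta_n)=u_n$. Let $z:=-\dot F(\delta)/f(\delta)$ and $\eta>0$. For $k=z\pm\eta$, the limit in (C.3) is $\pm\eta f(\delta)$. So for large $n$,
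$$F_n\big(\delta_n+(z-\eta)t_n\big)<u_n<F_n\big(\delta_n+(z+\eta)t_n\big).$$
As $F_n$ is nondecreasing, its $u_n$-quantile lies between these two arguments. Hence $[(\Delta_n)^*_{\mu_n}(u_n)-\delta_n]/t_n\to z$. Since also $-\dot F(\delta_n)/f(\delta_n)\to z$, the error tends to zero.

Finally, both limits are linear in $(G,H)$. They are continuous in $(G,H)$ because $|\dot F|\le\|G\|\max_{\mathcal D}f+\|H\|$ and the denominator in (b) exceeds $\varepsilon$. The limit in (b) is continuous in $u$ because $F'(\Delta^*_\mu(u))>0$ makes $\Delta^*_\mu$ continuous at each $u\in\mathcal U$. ∎

### C.4. Proof of Remark 3.1

Continuity of $\mu'$ was used only in the last paragraph of Step 2 in C.1. For $G\ge1$, that paragraph shows that $L_n(G_n,\chi m)\to\int G\chi m\,d\sigma$ for every continuous $m\ge0$. Apply this to
$$m_j^-:=\rho\min\{1,\,j\operatorname{dist}(\cdot,\mathcal X^c)\},\qquad m_j^+:=\rho\,\big(1-j\operatorname{dist}(\cdot,\mathcal X)\big)_+ .$$
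Since $m_j^-\le\mu'\le m_j^+$, the lower and upper limits of $L_n(G_n,\chi\mu')$ lie between the two numbers $\int G\chi m_j^\pm\,d\sigma$. As $j\to\infty$, we have $m_j^-\uparrow\rho1_{\mathcal X}$ and $m_j^+\downarrow\rho1_{\overline{\mathcal X}}$. By dominated convergence and the boundary condition, both numbers tend to $I_\delta(G)$. So Lemma A.1 holds, and the other proofs are unchanged. ∎

## References

Chen, X., and W. Y. Gao (2026): "Thin Sets Are Not Equally Thin: Minimax Learning of Submanifold Integrals," arXiv:2507.12673, version of March 2026.

Chernozhukov, V., I. Fernández-Val, and A. Galichon (2010): "Quantile and Probability Curves Without Crossing," *Econometrica*, 78, 1093–1125.

Chernozhukov, V., I. Fernández-Val, and Y. Luo (2018): "The Sorted Effects Method: Discovering Heterogeneous Effects Beyond Their Averages," *Econometrica*, 86, 1911–1938; arXiv:1512.05635.

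Feng, K., H. Hong, and D. Nekipelov (2026): "Statistical Inference of Optimal Allocations I: Regularities and Their Implications," arXiv:2403.18248, version of February 2026.

Ghoudi, K., and B. Rémillard (1998): "Empirical Processes Based on Pseudo-Observations," in *Asymptotic Methods in Probability and Statistics*, 171–197. North-Holland.

Hörmander, L. (1990): *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Nualart, D. (2006): *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Peng, Y., M. C. Fu, J.-Q. Hu, and B. Heidergott (2018): "A New Unbiased Stochastic Derivative Estimator for Discontinuous Sample Performances with Structural Parameters," *Operations Research*, 66, 487–499.

Uryasev, S. (1994): "Derivatives of Probability Functions and Integrals over Sets Given by Inequalities," *Journal of Computational and Applied Mathematics*, 56, 197–223.

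van der Vaart, A. W., and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*. Springer.

van der Vaart, A. W., and J. A. Wellner (2007): "Empirical Processes Indexed by Estimated Functions," *IMS Lecture Notes–Monograph Series*, 55, 234–252.
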